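\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}

\title{One Collision Inequality for RACE Kernel Density Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RACE sketch of Coleman and Shrivastava estimates kernel densities from counters indexed by locality sensitive hashes. Its guarantees rest on two variance bounds, one for hashes of finite range and one for hashes that have been rehashed into $R$ buckets. We obtain both from a single line, which says that two points are no likelier to collide with the query together than the less similar one is alone. Rehashing then requires no additional estimate. The argument also strengthens the rehashed bound by deleting its cross term. Both memory bounds follow for the original sketch and query rule.
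\end{abstract}

\section{Introduction}

A kernel density estimate (KDE) is the average similarity between a query and the points of a dataset. Coleman and Shrivastava~\cite{race} showed that if similarity is the collision probability of a locality sensitive hash (LSH), then this average can be approximated from a small table of counters filled in one pass.

\paragraph{Statement of the RACE Guarantee.}
Fix a dataset $\mathcal D=(x_1,\dots,x_N)$, a query $q$, an LSH family with collision probability $k(\cdot,\cdot)$, and an integer $p\ge1$. Write
\[
k_i=k^p(x_i,q),\qquad K=\frac1N\sum_i k_i,\qquad \widetilde K=\frac1N\sum_i\sqrt{k_i}.
\]
The main theorem of~\cite{race}, Theorem~3 there, says that one row of counters, rehashed to $R$ buckets, gives an unbiased estimate $\widehat K$ of $K$ with
\begin{equation}\label{eq:old}
\var(\widehat K)\le\Bigl(\frac R{R-1}\Bigr)^2\biggl(\sqrt{\frac{R-1}R}\,\widetilde K+\frac1{\sqrt R}\biggr)^2 .
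\end{equation}
Without rehashing, the bound is $\widetilde K^2$~\cite[Theorem~2]{race}. These statements yield the two memory bounds of that paper~\cite[Corollaries~1 and~2]{race}.

We prove all four statements from the definitions, with \eqref{eq:old} improved to
\begin{equation}\label{eq:new}
\var(\widehat K)\le\Bigl(\frac R{R-1}\Bigr)^2\biggl(\frac{R-1}R\,\widetilde K^2+\frac1R\biggr).
\end{equation}
Where \eqref{eq:old} has $(a+b)^2$ with $a,b\ge0$, the bound \eqref{eq:new} has $a^2+b^2$. We do not treat the informal statement about arbitrary kernels in~\cite{race}, which comes without an error bound.

\subsection{Related Work}\label{sec:related}

\paragraph{Counting.}
Luo and Shrivastava~\cite{ace} introduced the counter estimator and computed its mean. The variance bound without rehashing is due to Coleman, Baraniuk and Shrivastava~\cite{nn}, and later papers quote it~\cite{private,window}. The arXiv text of~\cite{race} states \eqref{eq:old} without printing a proof. The shortest derivation we know from this work, and the one that the form of \eqref{eq:old} suggests, has two stages. The description is our reconstruction.
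\begin{enumerate}
\item Use Cauchy--Schwarz, or the triangle inequality in $L^2$, to show that an average of indicators with means $\pi_i$ has second moment at most $(\frac1N\sum_i\sqrt{\pi_i})^2$.
\item Substitute the rehashed probabilities $\pi_i=\frac{R-1}Rk_i+\frac1R$. To recover $\widetilde K$, split every root using $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{enumerate}
This is already short. Our proof replaces the $L^2$ inequality in the first stage by an inclusion of events and eliminates the second stage.

\paragraph{Sampling.}
The closest earlier argument is that of Charikar and Siminelakis~\cite[Lemma~3.1]{hbe}, who analyze an estimator that samples a point from the query's bucket. They bound the probability of a joint collision by the smaller of the two individual probabilities, and we use the same device. Our contribution is to observe that rehashing does not change which probability is smaller. The rehashing term can therefore stay outside every square root.

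\paragraph{Bounded Features.}
Each row's estimate is bounded, so Hoeffding's inequality controls a plain average of rows, as in the analysis of random binning features by Rahimi and Recht~\cite{rr}. This recovers a row count of order $\epsilon^{-2}K^{-2}\log(1/\delta)$ for relative error $\epsilon$ and failure probability $\delta$. Wagner, Naamad and Mishra~\cite[Proposition~3.5]{lsq} also treat rehashed LSH as a bounded feature map, accepting a bias of up to $1/R$. Neither approach gives the bounds involving $\widetilde K$.

\section{Background}

\subsection{Locality Sensitive Hashing}

We view an LSH family~\cite{lsh} as a random function under which $x$ and $y$ take the same value with probability $k(x,y)$. Let $u$ be the tuple of $p$ independent copies of this function, so that $\Pr[u(x_i)=u(q)]=k_i$. No other property of the family is needed.

\subsection{Rehashing}

A row of the sketch is addressed by a function $h$ of one of two kinds. We attach a constant $c$ to each kind.
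\begin{itemize}
\item \emph{Finite range.} If $u$ has finite range, we may take $h=u$. Put $c=0$.
\item \emph{Rehashed.} In general we take $h=g\circ u$, where $g$ is a universal hash into $R\ge2$ buckets, independent of $u$. Put $c=1/R$. As in the rehashing formula of~\cite{race}, universal means that two distinct inputs collide with probability $1/R$.
\end{itemize}
Let $E_i$ be the event $h(x_i)=h(q)$. It is certain when $u(x_i)=u(q)$ and has probability $c$ otherwise. In both cases,
\begin{equation}\label{eq:single}
\Pr[E_i]=c+(1-c)k_i .
\end{equation}

\section{Estimating the Density with RACE}

A row is an array $A$ of counters, initially zero. Each arriving point $x$ adds one to $A[h(x)]$. On query $q$, the row computes the fraction of the data in the query's bucket and corrects it for accidental collisions:
\[
X=\frac{A[h(q)]}N=\frac1N\sum_i\mathbf 1_{E_i},
\qquad
\widehat K=\frac{X-c}{1-c}.
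\]
The full sketch has $L=mt$ independent rows, arranged in $t$ groups of $m$. It averages $\widehat K$ within each group and reports the median of the $t$ averages. These are the estimators and the query rule of~\cite{race}.

\paragraph{Intuition.}
The second moment of $X$ is the probability that two independently chosen data points both land in the query's bucket. We bound it by forgetting the more similar point. What remains is a single collision, whose probability is given exactly by \eqref{eq:single}.

\section{Theory}

We first analyze one row and then count the rows needed for a multiplicative approximation.

\subsection{RACE with a Single Row}

\begin{theorem}[RACE Estimator]\label{thm:main}
For either kind of row, $\E[\widehat K]=K$ and
\[
\var(\widehat K)\le V:=\frac{c+(1-c)\widetilde K^2}{(1-c)^2}.
\]
\end{theorem}

\begin{proof}
Averaging \eqref{eq:single} over $i$ gives $\E[X]=c+(1-c)K$, so $\E[\widehat K]=K$. The event $E_i\cap E_j$ is contained in both $E_i$ and $E_j$, so
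\begin{equation}\label{eq:pair}
\Pr[E_i\cap E_j]\;\le\;c+(1-c)\min(k_i,k_j)\;\le\;c+(1-c)\sqrt{k_i}\sqrt{k_j}.
\end{equation}
Averaging \eqref{eq:pair} over all $N^2$ pairs $(i,j)$ gives $\E[X^2]\le c+(1-c)\widetilde K^2$. Finally, $\var(\widehat K)=\var(X)/(1-c)^2$ and $\var(X)\le\E[X^2]$.
\end{proof}

With $c=0$ we have $V=\widetilde K^2$, which gives Theorems~1 and~2 of~\cite{race} after scaling by $N$. With $c=1/R$ we have \eqref{eq:new}, and hence Theorem~3 of~\cite{race}.

\subsection{Memory for LSH Kernels}

The passage from variance to memory is the standard median-of-means argument~\cite{ams}, which we include for completeness. As in~\cite{race}, space is measured in counters.

\begin{corollary}[RACE Memory Bounds]\label{cor:memory}
Let $K>0$, $0<\epsilon\le1$ and $0<\delta\le1/2$. In each of the following cases, the sketch reports a value within $\epsilon K$ of $K$ with probability at least $1-\delta$.
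\begin{enumerate}
\item[(a)] For an LSH family of range $R$ without rehashing, it suffices to use $LR^p$ counters, where
\[
L=O\biggl(\frac{\widetilde K^2}{K^2}\,\frac1{\epsilon^2}\log\frac1\delta\biggr).
\]
\item[(b)] For any LSH family rehashed to $R$ buckets, it suffices to use $LR$ counters, where
\[
L=O\biggl(\Bigl(\frac R{R-1}\Bigr)^2\frac1{K^2}\,\frac1{\epsilon^2}\log\frac1\delta\biggr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take an integer $m\ge16V/(\epsilon K)^2$ and an odd integer $t\ge\log_2(1/\delta)$. By Chebyshev's inequality, each group average misses $K$ by more than $\epsilon K$ with probability at most $1/16$. If the median misses, then some set of $(t+1)/2$ groups all miss. There are at most $2^t$ such sets and the groups are independent, so this has probability at most $2^t\,16^{-t/2}=2^{-t}\le\delta$.

Since $V\ge\widetilde K^2\ge K^2$, rounding costs only a constant factor, and we can take $L=mt=O\bigl(V(\epsilon K)^{-2}\log(1/\delta)\bigr)$. In case (a), $V=\widetilde K^2$. In case (b), $V\le(R/(R-1))^2$ because $\widetilde K\le1$.
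\end{proof}

Parts (a) and (b) are Corollaries~1 and~2 of~\cite{race}.

\section{Discussion}

The proofs above are complete. Two remarks show how little is lost in \eqref{eq:pair}.

\subsection{Tightness}

Suppose that all data points coincide. Then $X$ is an indicator and $\widetilde K^2=K$, so
\[
\E[X^2]=\E[X]=c+(1-c)\widetilde K^2 .
\]
Our second-moment bound is therefore attained for every LSH family, every query and all $N$, $p$ and $R$.

\subsection{Comparison with the Two-Stage Argument}

Our bound cannot be reached by carrying out the second stage of Section~\ref{sec:related} more carefully, because the first stage has already lost too much. The triangle inequality for the plane vectors $\bigl(\sqrt c,\sqrt{(1-c)k_i}\bigr)$ gives
\[
c+(1-c)\widetilde K^2\le\biggl(\frac1N\sum_i\sqrt{c+(1-c)k_i}\biggr)^2 .
\]
The right side is the output of the first stage. If $c>0$ and the $k_i$ are not all equal, then the vectors are not all parallel and the inequality is strict. The overall gain from \eqref{eq:old} to \eqref{eq:new} is at most a factor of two, so the asymptotic memory bounds are unchanged.

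\section{Conclusion}

The mean of a RACE row comes from averaging \eqref{eq:single} over points, and its variance bound comes from averaging \eqref{eq:pair} over pairs. The same two averages cover finite-range and rehashed sketches, and they show that the cross term in the original rehashed bound is unnecessary.

\end{document}
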